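# MINIMUM TIME CONTROL OF A GRADED MANPOWER SYSTEM: A SHARP ENTROPY LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An organization with $n$ ranks has a fixed promotion matrix. It may hire into any rank, may not dismiss, and must keep every post filled. We bound the time it needs to approach an equilibrium staff distribution. Suppose that at a date $T$, by which any expansion is complete, the survivors of the present staff fit inside the target. Then for $0<\varepsilon<1/4$ an explicit policy is within total variation distance $\varepsilon$ of the target at all dates from $T\max\{1,(\ln n)/J(\varepsilon)\}$ on. Here $J(\varepsilon)\ge 8\varepsilon^2$ is the capacity of a binary symmetric channel with error probability $1/2-2\varepsilon$. The factor does not depend on the promotion or attrition rates.

For each fixed $\varepsilon$ the factor is asymptotically exact as $n\to\infty$, even without demotion. For a small fixed tolerance, order $\ln n$ is needed even when promotion is only to the next rank. We also give a bound in terms of the mean number of promotions, and a single policy that meets the entropy bound, with larger constants, for all dates $T$ at once.

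## INTRODUCTION

This paper asks how long it takes to change the shape of an organization by recruitment alone. We address four questions: (i) Can the time be estimated from a forecast of the present staff? (ii) Which appointments achieve the estimate? (iii) Must the deadline be chosen in advance? (iv) How far off can the estimate be?

Bartholomew [2], [3] and Davies [6] began the study of attainable and maintainable staff structures. Grinold and Stanford [11] showed how to reach a target at least cost in a given number of periods, and how to hold an equilibrium with a stationary linear rule. They close by raising the minimum time problem, for which they suggest solving their program with one deadline after another. Later work treats limiting distributions [12], structures that can be regained after several periods [13], [14], and nonhomogeneous systems [17]. We know of no earlier bound on the ratio between the minimum time and a closed form estimate that holds for all promotion matrices.

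We use the fractional flow model of [11]. The row vector $x(t)$ lists the staff by rank, and $u(t)\ge0$ lists the appointments. In each period a fraction $P_{ij}$ of rank $i$ passes to rank $j$. We assume that $P\ge0$, that its row sums are at most one, and that $P^t\to0$. A *plan* is a sequence with

$$x(0)=x\ge 0,\qquad x(t+1)=x(t)P+u(t),\qquad |x(t)|=N_t, \tag{1}$$

where $|z|$ is the sum of the components of $z$. The sizes $N_0=|x|\le N_1\le\cdots$ are given, and $N_t=1$ from some date $T_0\ge1$ on. Thus an arbitrary expansion may precede the stationary stage. *Constant size* means $N_t\equiv1$ and $T_0=1$.

The growth constraint $x(t)f=\theta^txf$ of [11] is included. Under the assumptions $f>0$ and $Pf<\theta f$ made there, it becomes the constant size case on replacing $x_i(t)$ by $\theta^{-t}x_i(t)f_i/(xf)$ and $P_{ij}$ by $P_{ij}f_j/(\theta f_i)$.

The target $y$ is an *equilibrium*: $y\ge0$, $|y|=1$ and $y\ge yP$. The *surplus* of a staff $z$ is

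$$\Delta(z)\triangleq|(z-y)^+|=\max_{\lambda\in[0,1]^n}(z-y)\lambda. \tag{2}$$

When $|z|=1$ this is the fraction of the staff in the wrong rank, that is, the total variation distance from $y$. Define

$$m_t\triangleq\min_{\text{plans}}\Delta(x(t)),\qquad \ell_t\triangleq\Delta(xP^t).$$

Following [10], we call $xP^t$ the *legacy*. Every plan has $x(t)\ge xP^t$, so $\ell_t\le m_t$. If posts could stand empty until the deadline, the two numbers would agree. The difficulty is that each vacancy must be filled at once, and the people appointed then move to ranks where they may not be wanted.

Let $\tau(a)$ be the first $t\ge T_0$ with $m_t\le a$, and let $\tau_0(a)$ be the first with $\ell_t\le a$. These are the minimum time and its legacy estimate. Put

$$H\triangleq-\sum_j y_j\ln y_j\le\ln n,$$

$$J(\varepsilon)\triangleq(\tfrac12+2\varepsilon)\ln(1+4\varepsilon)+(\tfrac12-2\varepsilon)\ln(1-4\varepsilon).$$

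Section I proves that, for $a\ge0$ and $0<\varepsilon<1/4$,

$$\tau_0(a+\varepsilon)\le\tau(a+\varepsilon)\le\Big\lceil\tau_0(a)\max\{1,H/J(\varepsilon)\}\Big\rceil. \tag{3}$$

Section II shows that $H/J(\varepsilon)$ may be replaced by $D/\varepsilon$, where $D$ is the mean number of past rank changes in the equilibrium staff. Section III constructs one plan that serves all deadlines.

Section IV shows that the factor in (3) cannot be improved. Let $\rho_n(\varepsilon)$ be the supremum of $\tau(\varepsilon)/\tau_0(0)$ over constant size systems with $n$ ranks and $\tau_0(0)<\infty$. We prove

$$\lim_{n\to\infty}\frac{\rho_n(\varepsilon)}{\ln n}=\frac1{J(\varepsilon)}\qquad(0<\varepsilon<1/4). \tag{4}$$

The reason for a capacity in (4) is that a rank can record past promotion decisions. An imbalance can last as long as its record does, and $n$ ranks can hold only $\ln n$ units of information. Section V discusses uses and limitations.

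Several tools are borrowed. Lemma 1 is the entropy argument for random walks of Kaimanovich and Vershik [15], in the stationary form used by Benjamini, Duminil-Copin, Kozma and Yadin [4]. Section III draws on the filling scheme of Rost [16], the maximal coupling of Griffeath [9], and a martingale inequality of Dubins and Schwarz [7]. Section IV uses the classical random access codes of Ambainis, Nayak, Ta-Shma and Vazirani [1].

Throughout, $e$ is a column of ones, and minima, maxima and positive parts of vectors are taken componentwise. The attrition vector is $v\triangleq e-Pe$. We have $yv=|y-yP|>0$, since otherwise $y=yP^t\to0$. Set

$$r\triangleq\frac{y-yP}{yv},\qquad G\triangleq P+vr,\qquad b_t\triangleq N_t-|xP^t|.$$

The *linear rule* of [11] fills all vacancies in the proportions $r$. Its matrix $G$ is stochastic, $G\ge P$, and $yG=y$. Hence $\Delta(zG)\le\Delta(z)$, and $m_t$ is nonincreasing for $t\ge T_0$. Likewise $y\ge yP$ makes $\ell_t$ nonincreasing. The number $b_t$ of posts held by new people is nondecreasing, with $b_0=0$ and limit one.

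We write $Y_0,Y_1,\dots$ for the stationary Markov chain with matrix $G$ and law $y$. It is a device of proof, and all plans are deterministic. For mutual information $I$, the data processing inequality and Pinsker's inequality, see [5].

## I. THE ENTROPY BOUND: ANY PROMOTION MATRIX

This section constructs a plan from the legacy forecast at one date $T\ge T_0$ and proves the upper bound in (3) of the introduction.

Write $xP^T-y=a-g$, where $a\triangleq(xP^T-y)^+$ is the forecast excess and $g\triangleq(y-xP^T)^+$ is the forecast gap. Then $|a|=\ell_T$ and $|g|=b_T+\ell_T$. We trace the gap back to date zero by Bayes' rule:

$$\varphi_j\triangleq g_j/y_j,\qquad q_i\triangleq y_i\,(G^T\varphi)_i,$$

with $\varphi_j=0$ if $y_j=0$. Note that $0\le\varphi\le e$ and $|q|=yG^T\varphi=|g|$. Until date $T$ the new staff will be a scale copy of an organization that starts at $q$ and follows the linear rule:

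$$x(s)=\begin{cases}xP^s+\dfrac{b_s}{|g|}\,qG^s,&s\le T,\\[2mm] x(T)G^{s-T},&s>T.\end{cases} \tag{1}$$

If $g=0$, then $b_s=0$ for $s\le T$ and the term containing $q$ is omitted. The sizes in (1) are correct. For $s<T$ the appointments are $qG^s(b_{s+1}G-b_sP)/|g|\ge0$. Thus (1) is a plan.

<u>Lemma 1</u>:

For $1\le T\le t$, we have $I(Y_T;Y_t\mid Y_0)\le TH/t$.

<u>Proof</u>:

Let $H_k$ be the conditional entropy of $Y_k$ given $Y_0$. Then $H_0=0$ and $H_k\le H$. Stationarity and the Markov property give

$$I(Y_T;Y_t\mid Y_0)=H_t-H_{t-T}.$$

In particular $H_k-H_{k-1}=I(Y_1;Y_k\mid Y_0)$, which is nonincreasing in $k$ by data processing. The last $T$ of the first $t$ increments therefore sum to at most $TH_t/t$. ||

The function $J$ is even on $[-1/4,1/4]$, with $J(0)=J'(0)=0$ and $J''(c)=16/(1-16c^2)$. It is therefore convex, strictly increasing for $c\ge0$, and at least $8c^2$.

<u>Lemma 2</u>:

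Two $\{0,1\}$-valued random variables with covariance $c$ have mutual information at least $J(c)$.

<u>Proof</u>:

Assume $c\ne0$ and fix the marginals $p,p'$. The joint law with covariance $z$ is $\pi_{ij}=p_ip'_j+(-1)^{i+j}z$. Its entries are positive for $z$ between $0$ and $c$, except possibly at $z=c$. Its mutual information satisfies $I(0)=I'(0)=0$ and $I''(z)=\sum1/\pi_{ij}$.

Put $\alpha=\sqrt{\pi_{00}\pi_{11}}$, $\beta=\sqrt{\pi_{01}\pi_{10}}$ and $s=\alpha+\beta\le1/2$. Since $\alpha^2-\beta^2=z$, we have $4\alpha\beta=s^2-z^2/s^2$. Therefore

$$I''(z)\ge\frac2\alpha+\frac2\beta=\frac8{s-z^2/s^3}\ge\frac8{1/2-8z^2}=J''(z).$$

Integrate twice. ||

<u>Theorem 1</u>:

Let $t\ge T\ge T_0$. Plan (1) satisfies

(i) $\Delta(x(t))\le\ell_T+1/4$;

(ii) $\Delta(x(t))\le\ell_T+\varepsilon$ whenever $0<\varepsilon<1/4$ and $t\ge TH/J(\varepsilon)$;

(iii) $\Delta(x(t))\le\ell_T+\sqrt{TH/(8t)}$.

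<u>Proof</u>:

Since $b_T\le|g|$, we have $x(T)-y\le a+qG^T-g$. Choose $\lambda\in\{0,1\}^n$ with $(x(t)-y)\lambda=\Delta(x(t))$. Multiplying by $G^{t-T}\lambda$ gives

$$\Delta(x(t))\le\ell_T+qG^t\lambda-gG^{t-T}\lambda. \tag{2}$$

Let $\Lambda=\lambda_{Y_t}$. Using independent randomization, let $\Phi$ be one with probability $\varphi_{Y_T}$ and zero otherwise. Then

$$gG^{t-T}\lambda=\mathbf E[\Phi\Lambda],\qquad qG^t\lambda=\mathbf E\big[\mathbf E(\Phi\mid Y_0)\,\mathbf E(\Lambda\mid Y_0)\big].$$

The right side of (2) is thus $\ell_T-\bar c$, where $\bar c$ is the mean of the conditional covariance $c(Y_0)$ of $\Phi$ and $\Lambda$. Since $|\bar c|\le1/4$, we have (i).

Jensen's inequality, Lemma 2, data processing and Lemma 1 give, in that order,

$$J(|\bar c|)\le\mathbf E\,J(c(Y_0))\le I(\Phi;\Lambda\mid Y_0)\le I(Y_T;Y_t\mid Y_0)\le TH/t.$$

This proves (ii) and (iii). ||

## II. SYSTEMS WITH FEW PROMOTIONS

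This section analyzes a simpler policy, whose bound is better when careers contain few changes of rank. The policy hires into the forecast gap until date $T$, and into current shortages afterward.

Let $P'$ be $P$ with its diagonal set to zero, and define

$$F_k\triangleq yP'P^ke,\qquad D\triangleq\sum_{k\ge0}F_k=yP'(I-P)^{-1}e.$$

The expansion $y=\sum_k(y-yP)P^k$ divides the equilibrium staff according to career history. Substituting it in $D$ counts each history once for each change of rank it contains. So $D$ is the mean number of past rank changes. In particular $D\le n-1$ if there is no demotion.

<u>Theorem 2</u>:

For each $T\ge T_0$ there is a plan with $\Delta(x(t))\le\ell_T+DT/t$ for all $t\ge T$.

<u>Proof</u>:

For $s\le T$ write $x(s)=xP^s+z(s)+z'(s)$. Here $z$ counts new people who have never changed rank, and $z'$ counts the other new people. Both vanish at date zero, and

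$$z(s+1)=z(s)(P-P')+u(s),\qquad z'(s+1)=z'(s)P+z(s)P'.$$

We keep $z(s)\le g$, with $g$ as in Section I. This is possible by induction: $z(s)(P-P')\le g$, and the required total $|z(s+1)|=b_{s+1}-|z'(s+1)|$ lies between $|z(s)(P-P')|$ and $|g|$. Since $g\le y$, we obtain

$$(x(T)-y)^+\le a+z'(T)\le a+\sum_{k=0}^{T-1}yP'P^k.$$

For $s\ge T$ choose any $x(s+1)$ of size one between $x(s)P$ and $\max\{x(s)P,y\}$. Because $y\ge yP$,

$$(x(s+1)-y)^+\le(x(s)-y)^+P.$$

Hence $\Delta(x(t))\le\ell_T+\sum_{k=t-T}^{t-1}F_k$. The $F_k$ are nonincreasing, so this sum is at most $DT/t$. ||

Two ranks suffice to show that the order $T/t$ is right. Given $t\ge T\ge2$, set $\eta=1/(4t)$ and $\alpha=(T-1)\eta/2$. Take constant size and

$$P=\begin{bmatrix}0&\eta\\0&1-\eta\end{bmatrix},\qquad y=(\tfrac12,\tfrac12),\qquad x=(\tfrac12-\alpha,\tfrac12+\alpha).$$

Then $D=1/2$. Also $\ell_T=0$, since $(\frac12+\alpha)(1-\eta)^{T-1}\le\frac12$. Every plan obeys $x_2(s+1)\ge\eta+(1-2\eta)x_2(s)$, so $m_s\ge\alpha(1-2\eta)^s$. In particular

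$$m_t\ge\frac{T-1}{16t}.$$

Here $m_s$ never vanishes, so the tolerance $\varepsilon$ cannot be removed from our results.

## III. ONE POLICY FOR ALL DEADLINES

This section removes the need to select $T$. For network flows, Gale [8] showed that one schedule can be best for every deadline. The following is an approximate counterpart for recruitment.

<u>Theorem 3</u>:

There is a single plan such that, for all $t\ge T\ge T_0$,

$$\Delta(x(t))\le2\ell_T+\sqrt{\frac{TH}{2t}}. \tag{1}$$

In this plan, every appointment to a post after its first follows the linear rule.

Since $\ell_T\le m_T$, inequality (1) compares this plan with the best plan for each earlier deadline.

<u>Proof</u>:

*Bookings.* Put $o(s)=\min\{xP^s,y\}$ and $a(s)=xP^s-o(s)$, so that $|a(s)|=\ell_s$. For $s\ge1$ let $c(s)=o(s)-o(s-1)P$. This vector is nonnegative, because $o(s-1)P$ lies below both $xP^s$ and $y$. From $a(s)=a(s-1)P-c(s)$ we get

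$$\sum_{s>T}|c(s)|\le\ell_T. \tag{2}$$

Regard the chain $Y$ as one post in the target organization. From rank $i$ it makes an ordinary step to $j$ with probability $P_{ij}$, and a replacement step to $j$ with probability $v_ir_j$. We book this post for the legacy as follows.

1. If $Y_0=j$, a booking starts at date zero with probability $o_j(0)/y_j$.
2. A booking is carried through ordinary steps. If a replacement step occurs from $s-1$ to $s$, the booking *ends at* $s$, and is no longer in force at $s$.
3. If $s\ge1$, $Y_s=j$, and no booking has been carried over, a new one starts with probability $c_j(s)/(y-o(s-1)P)_j$.

The last ratio is at most one, and we read $0/0$ as zero. By induction on $s$,

$$\Pr(\text{a booking is in force at }s,\ Y_s=j)=o_j(s),$$

and a booking starts at $s\ge1$ with probability $|c(s)|$. Almost surely there are finitely many bookings, by (2), and each one ends, since $P^s\to0$.

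*The plan.* The numbers

$$p_s\triangleq b_s-b_{s-1}=N_s-N_{s-1}+xP^{s-1}v\qquad(s\ge1)$$

sum to one. On paths with at least one booking, let $\sigma$ be the date at which the last booking ends. The probability that there is a booking and $\sigma=s$ is at most $o(s-1)v\le p_s$. The shortfalls from the $p_s$ sum to the probability of having no booking. On paths with no booking, draw $\sigma$ independently, in proportion to these shortfalls. Then $\Pr(\sigma=s)=p_s$ for every $s$. Define

$$\nu_j(s)\triangleq\Pr(\sigma=s,\ Y_s=j),\qquad x(t)\triangleq xP^t+\sum_{s=1}^t\nu(s)G^{t-s}. \tag{3}$$

This has size $N_t$, and it is a plan because $G\ge P$. The vector $\nu(s)$ fills new posts and posts left by the original staff. All other vacancies are filled in the proportions $r$.

*The estimate.* Fix $t\ge T\ge T_0$ and $\lambda\in[0,1]^n$. For $s\le t$ let $V_s=(G^{t-s}\lambda)_{Y_s}$. This is a $[0,1]$-valued martingale with respect to the history of steps and bookings.

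Let $\Omega_1=\{\sigma\le T\}$. Let $\Omega_2$ be the event that a booking is in force at $T$, and on this event let $\xi$ be its ending date. Then $T<\xi\le\sigma$ on $\Omega_2$, so the two events are disjoint. The remaining event $\Omega_3$ has probability $1-b_T-|o(T)|=\ell_T$.

From (3),

$$x(t)\lambda=a(T)P^{t-T}\lambda+\mathbf E[V_t;\Omega_2,\xi>t]+\mathbf E[V_\sigma;\sigma\le t].$$

The event $\Omega_2$ is known at date $T$, and $\xi$ is a stopping time. Optional stopping therefore gives

$$y\lambda=\mathbf E V_T\ge\mathbf E[V_T;\Omega_1]+\mathbf E[V_t;\Omega_2,\xi>t]+\mathbf E[V_\xi;\Omega_2,\xi\le t].$$

On subtracting, the terms with $\sigma=\xi$ cancel, and

$$\begin{aligned}(x(t)-y)\lambda\le{}&\mathbf E[V_\sigma-V_T;\Omega_1]+|a(T)P^{t-T}|\\&+\Pr(\Omega_3,\sigma\le t)+\Pr(\Omega_2,\xi<\sigma\le t).\end{aligned} \tag{4}$$

Moreover, since $|xP^t|=\Pr(\sigma>t)$,

$$|a(T)P^{t-T}|=\Pr(\sigma>t)-\Pr(\Omega_2,\xi>t)=\Pr(\Omega_3,\sigma>t)+\Pr(\Omega_2,\xi\le t<\sigma).$$

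The last three terms of (4) thus total at most $\Pr(\Omega_3)+\Pr(\Omega_2,\xi<\sigma)$. The event $\xi<\sigma$ requires a booking that starts after $T$. By (2), the total is at most $2\ell_T$.

It remains to bound the first term of (4). Since $\sigma$ need not be a stopping time, we use $R_k=\max_{s\le k}V_s-V_k$. The term is at most $\mathbf E R_T$. From $R_k=(R_{k-1}-(V_k-V_{k-1}))^+$ and the martingale property,

$$\mathbf E R_T^2\le\sum_{k=1}^T\mathbf E(V_k-V_{k-1})^2=\mathbf E(V_T-V_0)^2.$$

This is the inequality of [7]. Finally, apply Pinsker's inequality to the laws of $Y_t$ given $(Y_0,Y_T)$ and given $Y_0$. With Lemma 1 it yields

$$\mathbf E(V_T-V_0)^2\le\tfrac12I(Y_T;Y_t\mid Y_0)\le\frac{TH}{2t}.$$

Maximizing over $\lambda$ proves (1). ||

## IV. WORST CASE SYSTEMS

This section constructs constant size systems in which the legacy fits at date $T$, but no plan is close to the target until much later. In each case we exhibit a vector $\lambda\in[0,1]^n$ for which $(x(t)-y)\lambda$ is large under every plan. Since $m_t$ is nonincreasing, the bound then holds at all earlier dates too.

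We use the following result [1, Theorem 2.2]. Fix $1/2<p<1$, and let $h_2$ be the binary entropy in bits. There is a randomized encoding of $B$-bit strings by messages of $(1-h_2(p))B+O(\log B)$ bits, such that each bit of each string can be decoded from the message with success probability at least $p$.

<u>Lemma 3</u>:

Fix $0<\delta<1$. There are finite sets $W\subset[-1,1]^B$, with $\ln\#W\le BJ(\delta/4)+O(\ln B)$, whose convex hulls contain $[-\delta,\delta]^B$.

<u>Proof</u>:

Take $p=(1+\delta)/2$, so that $(1-h_2(p))\ln2=J(\delta/4)$, and write bits as signs. Let $W$ contain, for each message, the vector of expected decoded signs. Given $c\in\mathbb R^B$, encode the signs of $c$. The resulting random $w\in W$ has $\mathbf E[c\cdot w]\ge\delta\sum|c_i|$. So the support function of $W$ dominates that of the cube. ||

Thus any block of $B$ signs can be replaced by a random word of $W$ whose mean is exactly $\delta$ times the block.

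<u>Theorem 4</u>:

Let $0<\varepsilon<1/4$ and $0<\kappa<1/J(\varepsilon)$. There is a $T$ such that, for all large $n$, some constant size system with $n$ ranks and upper triangular $P$ has

$$\ell_T=0\qquad\text{and}\qquad m_t>\varepsilon\ \text{ for all }t\le\kappa T\ln n.$$

Consequently $\rho_n(\varepsilon)/\ln n\to1/J(\varepsilon)$.

<u>Proof</u>:

Choose $\delta\in(4\varepsilon,1)$ with $\kappa J(\delta/4)<1$. By Lemma 3, choose $B$ and $W$ with $\kappa\ln\#W<B$. Choose an integer $Q\ge2$ with $\delta/4-2/Q>\varepsilon$. For an integer $k\ge1$ set

$$\eta=1/Q,\qquad T=Q^3,\qquad t=(kB+1)T,\qquad L=Qt,\qquad M=(Q-1)L.$$

*The ranks.* A *career rank* consists of an age in $\{0,\dots,M-1\}$ and a record. Age rises by one each period. At age $jT$, for $j\ge0$, a fair sign $\xi_j$ is drawn and recorded. At age $(l+1)BT$ the block $(\xi_{lB},\dots,\xi_{lB+B-1})$ is replaced by a random word of $W$ with mean $\delta$ times the block. That word is erased at age $(l+1+k)BT$. A record holds at most $B$ signs and $k$ words, so there are at most $M2^B(\#W)^k$ career ranks.

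Let $\pi$ be the law of the rank at a uniformly chosen age of such a career. Let $\pi^+$ be this law conditioned on the latest sign being $+1$. Then $\pi^+\le2\pi$, and age is still uniform under $\pi^+$.

There are three other kinds of rank.

1. A senior rank $Z$ receives everyone from age $M-1$, and loses the fraction $1/L$ of its staff each period.
2. A temporary rank $O$ sends the fraction $\eta$ to $Z$. The rest leave.
3. A waiting line has $T$ ranks, traversed one per period. The last leads to a career rank with law $\pi^+$.

In the order $O$, waiting line, career ranks by age, $Z$, the matrix is upper triangular.

The target puts $(1-\eta)\pi$ on the career ranks and $\eta$ on $Z$. It is an equilibrium, since $(1-\eta)/M=\eta/L$. The initial staff has $(1-\eta)/2$ in the first waiting rank and the rest in $O$. At date $T$ the legacy consists of $(1-\eta)\pi^+/2$ and at most $\eta$ in $Z$. Hence $\ell_T=0$.

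*The test vector.* Call an age $a$ *tested* if

$$0\le a<M-kBT\qquad\text{and}\qquad(a\bmod T)\le T-Q^2.$$

At least the fraction $1-2\eta$ of all ages are tested. If $a$ is tested, a record of age $a+kBT$ contains the word that replaced the block of $\xi_{\lfloor a/T\rfloor}$. Let $w$ be the coordinate belonging to that sign, and give the rank the value $\lambda=(1+w)/2$. Set $\lambda=1/2$ on the other career ranks and $\lambda=1$ on all remaining ranks. Since the signs are fair,

$$y\lambda=(1+\eta)/2. \tag{1}$$

We claim that

$$(P^{t-s}\lambda)_i\ge1/2\qquad\text{for }0\le s<Q^2,\ i\ne O. \tag{2}$$

A person who is in $Z$ at or before date $t$ is still there at $t$ with probability at least $1-t/L=1-\eta\ge1/2$. It remains to treat people who are in a career rank at $t$. We need only consider those of age $a+kBT$ with $a$ tested.

The age at which their tested sign is drawn corresponds to the date $T-(a\bmod T)\ge Q^2$. For a person already in a career rank at date $s$, that sign is still to be drawn. So $\mathbf Ew=0$, whatever the present record. A person in the waiting line enters a career by date $s+T\le t$. Given the entry age, that career has all signs fair except one, which is $+1$. So $\mathbf Ew$ is $0$ or $\delta$. This proves (2).

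The original staff of the waiting line enter at date $T$ exactly. When their entry age is tested, the forced sign is the tested sign. For the first waiting rank $i$ we therefore have

$$(P^t\lambda)_i\ge\tfrac12+\tfrac12\delta(1-2\eta). \tag{3}$$

*All plans.* We must still allow for posts that are held in $O$ by repeated hiring. Use the dynamic programming recursion of [11, Section I]:

$$h(t)=\lambda,\qquad\mu_s=\min_ih_i(s),\qquad h(s)=Ph(s+1)+v\mu_{s+1}.$$

Since $|u(s)|=x(s)v$, every plan has $x(s+1)h(s+1)\ge x(s)h(s)$. Thus $x(t)\lambda\ge xh(0)$. Also $h(s)\ge P^{t-s}\lambda\ge0$.

For $s<Q^2$ we have $h_O(s)\ge\eta/2+(1-\eta)\mu_{s+1}$. Together with (2), this gives

$$(\tfrac12-\mu_s)^+\le(1-\eta)(\tfrac12-\mu_{s+1})^+.$$

Hence $\mu_0\ge\frac12-\frac12(1-\eta)^{Q^2}\ge\frac12-\frac\eta2$. Combining this with (1) and (3),

$$m_t\ge xh(0)-y\lambda\ge\frac\delta4(1-\eta)(1-2\eta)-\eta\ge\frac\delta4-2\eta>\varepsilon.$$

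*The number of ranks.* Given $n$, take $k=\lceil\kappa(\ln n)/B\rceil$. Then $t\ge\kappa T\ln n$. Since $M$ is linear in $k$, the number of ranks is at most $n^{\kappa(\ln\#W)/B+o(1)}$, which is less than $n$ for large $n$. Make up the difference with isolated copies of $Z$ on which $x=y=0$ and $\lambda=1$. Inequality (2) holds for these too.

This proves the first assertion, which gives $\rho_n(\varepsilon)\ge\kappa\ln n$. Theorem 1 supplies the matching upper bound. ||

These ranks carry elaborate records. We next show that the logarithm survives in a *simple hierarchy*, where $P_{ij}=0$ unless $j=i$ or $j=i+1$. Position on the ladder takes the place of the record.

<u>Theorem 5</u>:

There are absolute constants $\varepsilon_0,c_0>0$ with the following property. For all large $n$ there are a date $T\ge1$ and a constant size simple hierarchy with $n$ ranks such that $\ell_T=0$ and $m_t\ge\varepsilon_0$ for all $t\le c_0T\ln n$.

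<u>Proof</u>:

Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that vanishes outside $(-1/8,1/8)$ and has $\chi(0)=1$. Let $A=1+\sup|\chi'|+\sup|\chi''|$. Fix a multiple $Q$ of $8$ with $Q\ge2304A$. For $k\ge2$ put

$$K=Qk,\qquad T=Q^{K+1},\qquad t=kT,\qquad d_i=T/Q^i\quad(1\le i\le K).$$

*The ranks.* A ladder of ranks $1,\dots,KT$ is followed by ranks $O$ and $Z$. Segment $i$ consists of ranks $(i-1)T+1,\dots,iT$. Its last rank is a *gate*, which promotes the fraction $1/d_i$ and retains the rest. Every other ladder rank promotes everyone. Rank $O$ promotes one half and loses the other half. Rank $Z$ loses the fraction $1/L$. Here

$$S=KT-K+1+\sum_id_i,\qquad L=2S-\frac{KT}2,\qquad f=\frac1{S+L/2}.$$

From $KT\le S\le KT+T$ we get $t/L\le1/Q$ and $fKT\ge1/2$.

The target has $fd_i$ at gate $i$, $fL/2$ at $Z$, and $f$ at every other rank. It is the equilibrium produced by hiring $f$ per period into rank 1.

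Call a rank $j$ of segment $i$ *marked* if $d_i$ divides $j$ and $T/4<j-(i-1)T\le3T/4$. There are $T/(2d_i)$ such ranks. The initial staff has $fd_i/2$ in each of them, and $fL$ in $O$. Its total is $f(KT/4+L)=1$.

*The legacy fits.* The groups of segment $i$ reach their gate at intervals of $d_i$ periods, all before date $T$. None of their members reaches another gate by $T$. Through date $T$, the legacy at gate $i$ is thus at most

$$\frac{fd_i}2\sum_{l\ge0}(1-1/d_i)^{ld_i}\le fd_i,$$

so the gate releases at most $f$ per period. At date $T$ every ladder rank other than a gate therefore holds at most $f$. Rank $O$ holds at most $f$ at dates $1,\dots,T$. Rank $Z$ holds $fL/2$ at date 1, and by induction no more through date $T$. Hence $\ell_T=0$.

*The test vector.* Let $K'=K-k-1\ge K/2$. For $i\le K'$ define

$$\beta_i(c)=\sum_{j\text{ marked in segment }i}\chi\Big(\frac{c-j}{d_i}\Big),\qquad\gamma_i(c)=d_i\beta_i(c)-(d_i-1)\beta_i(c-1).$$

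For $i>K'$ set both functions to zero. The summands of $\beta_i$ have disjoint supports, so $|\gamma_i|\le A$ and $|\gamma_i'|\le A/d_i$. Also $\gamma_i$ vanishes outside the interval $((i-1)T+T/8,\ iT-T/8)$. Summing over integers $c$ gives $\sum\gamma_i(c)=\sum\beta_i(c)\le T/8$.

Let $\gamma=\sum_i\gamma_i$. Put $\lambda_j=\frac12+\gamma(j-t)/(2A)$ on the ladder, $\lambda_O=\frac12$, and $\lambda_Z=1$. Every integer $j$ with $\gamma(j-t)\ne0$ is a ladder rank and is not a gate. Therefore

$$y\lambda\le\frac12+\frac{fL}4+\frac{fK'T}{16A}. \tag{4}$$

We claim that, for $s\in\{0,1\}$ and $j$ in segment $i$,

$$(P^{t-s}\lambda)_j\ge\frac12+\frac{\beta_i(j-s)}{2A}-\frac{18}Q. \tag{5}$$

Consider a person in rank $j$ at date $s$. Put $c=j-s$, and let $\omega$ be the number of periods the person loses at gates by date $t$. If $c+t-\omega\le KT$, this number is the person's rank at $t$. Otherwise $\gamma(c-\omega)=0$, the person has reached $O$, and the conditional expected contribution to $\lambda$ is at least $\frac12(1-1/Q)$. The left side of (5) is therefore at least

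$$\frac12+\frac{\mathbf E\gamma(c-\omega)}{2A}-\frac1{2Q}.$$

Let $\omega_i$ be the full delay at gate $i$, so that $\Pr(\omega_i=l)=d_i^{-1}(1-1/d_i)^l$ for $l\ge0$. A telescoping sum gives

$$\mathbf E\gamma_i(c-\omega_i)=\beta_i(c).$$

Let $\omega'$ be the sum of the full delays at later gates. Then $\mathbf E\omega'\le2d_i/Q$. By Markov's inequality, $\omega_i+\omega'<T/8$ except with probability at most $16/Q$.

When $\omega_i+\omega'<T/8$, gate $i$ is passed by date $t$, so $\omega_i\le\omega\le\omega_i+\omega'$. Also $\gamma(c-\omega)=\gamma_i(c-\omega)$, by the location of the supports. Hence

$$\gamma(c-\omega)\ge\gamma_i(c-\omega_i)-A\omega'/d_i.$$

In the exceptional case, $\gamma(c-\omega)\ge\gamma_i(c-\omega_i)-2A$. It follows that $\mathbf E\gamma(c-\omega)\ge\beta_i(c)-34A/Q$, which proves (5).

*All plans.* Every plan has $x(t)\ge xP^t+u(0)P^{t-1}$ with $|u(0)|=fL/2$. We add three contributions to $x(t)\lambda$.

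1. The appointments $u(0)$ contribute at least $\frac12-18/Q$ per unit, wherever they are placed. This follows from (5) on the ladder, and is immediate for $O$ and $Z$.
2. The $fL/2$ original staff promoted from $O$ contribute at least $1-1/Q$ per unit.
3. The marked staff contribute as in (5), with $\beta_i(j)=1$ for a total mass of $fK'T/4$.

Thus $x(t)\lambda\ge\frac12+fL/4+fK'T/(8A)-18/Q$. With (4),

$$m_t\ge\frac{fK'T}{16A}-\frac{18}Q\ge\frac1{128A}\triangleq\varepsilon_0.$$

The number of ranks is $KT+2$, whose logarithm is at most a constant times $k=t/T$. Given a large $n$, take the largest $k$ with $KT+2\le n$, and add isolated copies of $Z$ as before. ||

Both constructions contain ranks without attrition, whereas [11] assumes $v>0$. This can be arranged by multiplying $P$ by a number slightly below one. The relations $y\ge yP$ and $\ell_T=0$ persist, and our lower bounds vary continuously with $P$. Both theorems remain true, with $\varepsilon_0$ halved.

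## V. USE OF THE BOUNDS

This section describes what the results offer a planner, and where they stop.

The estimate $\tau_0$ requires no optimization. Since $\ell_t$ is nonincreasing, a finite $\tau_0(a)$ can be found by repeated squaring and bisection. Before date $T$ the schedule of expansion enters plan (1) of Section I only through the numbers $b_s$. The guarantee is the same for every nondecreasing schedule completed by $T$.

The target can be chosen together with the date. Let $yc$ be the cost per period, and let $yA\ge0$ express institutional restrictions as in [11]. Consider the linear program in $2n$ variables

$$\begin{aligned}\text{Minimize}\quad&yc\\ \text{Subject to}\quad&y\ge yP,\quad yA\ge0,\quad ye=1,\\&y+z\ge xP^T,\quad ze\le a,\quad y\ge0,\quad z\ge0.\end{aligned} \tag{1}$$

Every admissible equilibrium that some plan approaches within $a$ at date $T\ge T_0$ is feasible in (1). Conversely, by Theorem 1, an optimal $y$ can be approached within $a+\varepsilon$ at all dates from $T\max\{1,(\ln n)/J(\varepsilon)\}$ on.

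Two familiar kinds of rule have no guarantee of this sort. We give constant size examples in which $\eta$ may be arbitrarily small.

First take the linear rule alone, with $P=\operatorname{diag}(0,1-\eta)$, $x=(1,0)$ and $y=(\frac12,\frac12)$. Then $m_1=0$. The linear rule appoints at most $\eta$ per period to rank 2, so its surplus is at least $\frac12-\eta t$. Theorem 3 shows that such failures can be repaired by changing only the first appointment to each post.

Next take a one-period rule in the spirit of [3], which sees only $x(t)P$ and $y$ and minimizes the next surplus. Use five ranks. Everyone in rank 1 leaves, rank 2 feeds rank 3, and rank 3 feeds one of ranks 4 and 5. These last two lose the fraction $\eta$ per period. Let

$$x=(\tfrac12,\tfrac12,0,0,0),\qquad y=(0,0,0,\tfrac12,\tfrac12).$$

The rule must at once appoint at least $1/4$ to one of ranks 4 and 5. If that is the rank fed by rank 3, its surplus is at least $\frac14-\eta t$ for all $t\ge2$. Yet $m_2=0$: hire first into rank 1, and then into the rank that is not fed.

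Exact attainment follows when the target calls for hiring into all of its ranks. Suppose $y-yP\ge\alpha y$ with $\alpha>0$, and $\ell_T=0$ for some $T\ge T_0$. The plan $x(s)=xP^s+b_sy$ gives $x(T)\le2y$. Filling shortages afterward, as in Section II, gives $x(T+k)\le\max\{1,2(1-\alpha)^k\}\,y$. So the target is met exactly once $k\ge(\ln2)/\alpha$.

The conclusions also apply when $P$ is read as a matrix of probabilities. Suppose there are $N$ posts at constant size, and each vacancy is filled by an independent draw from $u(t)/|u(t)|$. The posts then evolve independently with mean distribution $x(t)$. The expected surplus exceeds $\Delta(x(t))$ by at most $\frac12\sum_j\sqrt{x_j(t)/N}\le\frac12\sqrt{n/N}$. By convexity, no adaptive policy has expected surplus below $\ell_t$.

Our results require an equilibrium target and freedom to hire into every rank. They do not control cost or enforce restrictions during the transition. The systems of Section IV are very large, and for a small model with a short horizon the linear programs of [11] will give sharper numbers. We have not determined the best constant for simple hierarchies, nor whether the coefficient of $\ell_T$ in Theorem 3 can be lowered to one.
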